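\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\f}[1]{\mathbf{#1}}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LH}{L_{\f H}}
\newcommand{\Lg}{L_{\f g}}
\newcommand{\x}{\f x}
\newcommand{\y}{\f y}
\newcommand{\z}{\f z}
\newcommand{\s}{\f s}
\newcommand{\g}{\f g}
\newcommand{\w}{\f w}
\newcommand{\uu}{\f u}
\newcommand{\vv}{\f v}
\newcommand{\rr}{\f r}
\newcommand{\cc}{\f c}
\newcommand{\HH}{\f H}
\newcommand{\M}{\f M}
\newcommand{\bO}{\mathcal{O}}

\title{Exact Newton Solves Cannot Beat Nesterov's Worst-Case Rate\\ on Smooth Convex Problems, but Truncated Solves Can}
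\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How fast can a method be if the only linear systems it solves are Newton's own, with the unregularized Hessian? For convex functions with $\Lg$-Lipschitz gradient, $\LH$-Lipschitz Hessian and a minimizer within distance $D$, we show that the answer depends on whether the method looks inside its linear solver. If the solver is a black box that returns exact solutions, then every method, deterministic or randomized, has worst-case error $\Omega(\Lg D^2/k^2)$ after $k$ oracle calls, in dimension $\bO(k^3)$. Each call supplies a function value, a gradient, a Hessian-vector product and a solve with any right-hand side. The bound holds for every $\LH>0$, however small, so exact Newton solves give no worst-case improvement over accelerated gradient descent. For $\mu$-strongly convex functions, deterministic methods need $\Omega(\min\{\sqrt{\Lg/\mu},(\LH D/\mu)^{14/31}\})$ such calls in high dimension. In contrast, one truncated run of the conjugate residual method on the same system, per iteration, gives the optimal second-order complexity $\bO((\LH D^3/\varepsilon)^{2/7})$, up to additive logarithms of two initial guesses. The inner iterations add only $\bO(\sqrt{\Lg D^2/\varepsilon})$ Hessian-vector products for small $\varepsilon$.
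\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{eq:min}
\min_{\x\in\R^d} f(\x),
\end{equation}
with $f$ convex and twice continuously differentiable. Newton's method moves along the solution of $\HH\s=-\g$, where $\g$ and $\HH$ are the current gradient and Hessian. One such solve minimizes a strongly convex quadratic. It is natural to expect that, with the right globalization, a few solves should minimize a function that is almost quadratic.

The known global theory takes a different route. Under a Lipschitz Hessian, fast rates are obtained by adding a cubic term to the model \cite{NP06} or a multiple of the identity to the Hessian \cite{Mis23}. Acceleration of these regularized steps gives the rate $\bO(k^{-7/2})$ \cite{MS13,CHJJS22,KG22}, which is optimal for deterministic second-order methods \cite{ASS19}. For Newton's method with a line search, the standard global bound is worse than that of gradient descent \cite{SS24}, and without strong convexity the method can fail \cite{JT16}.

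Lim and Roosta \cite{LR25} ask how much can be achieved while staying ``faithful'' to Newton's method, with one simple linear system per iteration. They argue that the obstacle is the habit of treating the inner solver as a black box, and they couple the conjugate residual (CR) method to the outer iteration. For general convex functions their method regularizes the Hessian and takes $\bO(\varepsilon^{-1/2})$ iterations, the same order as Nesterov's accelerated gradient method (NAG). Their work leads to the following question.

\begin{quote}
\emph{What is the best global rate available from the unregularized Newton system, and is it necessary to look inside the inner solver to attain it?}
\end{quote}

For smooth convex problems in high dimension we answer both parts. The best rate is $k^{-2}$ with a black box and $k^{-7/2}$ without one; see Table~\ref{tab}.

\begin{table}[htbp]
\centering\small
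\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Methods} & \textbf{Linear systems per iteration} & \textbf{Iterations}\\
\hline
\multicolumn{3}{|c|}{\textbf{Convex}, accuracy $\varepsilon$}\\
\hline
NAG \cite{Nes18} & none & $\bO(\varepsilon^{-1/2})$\\
FNCR-reg-LS \cite{LR25} & one, regularized, truncated & $\bO(\varepsilon^{-1/2})$\\
Primal acceleration \cite{Doi26} & one, regularized & $\bO(\varepsilon^{-1/3})$\\
Optimal Monteiro--Svaiter \cite{CHJJS22} & a search over regularized systems & $\bO(\varepsilon^{-2/7})$\\
\textbf{Every method} (Theorem~\ref{thm:cvx}) & $\bO(1)$, unregularized, exact & $\Omega(\varepsilon^{-1/2})$\\
\textbf{Algorithm~\ref{alg:outer}} (Theorem~\ref{thm:upper}) & one, unregularized, truncated & $\bO(\varepsilon^{-2/7})$\\
\hline
\multicolumn{3}{|c|}{\textbf{Strongly convex}, accuracy $\mu D^2/2$}\\
\hline
NAG \cite{Nes18} & none & $\bO(\sqrt\kappa)$\\
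\textbf{Every deterministic method} (Theorem~\ref{thm:sc}) & $\bO(1)$, unregularized, exact & $\Omega(\min\{\sqrt\kappa,\chi^{14/31}\})$\\
\textbf{Algorithm~\ref{alg:outer}} (Corollary~\ref{cor:sc}) & one, unregularized, truncated & $\bO(1+\chi^{2/7})$\\
\hline
\end{tabular}
\caption{Worst-case complexity under a Lipschitz gradient and Hessian, with $\kappa=\Lg/\mu$ and $\chi=\LH D/\mu$. The lower bounds hold in high dimension, for methods that make $\bO(1)$ calls per iteration to the oracle of Definition~\ref{def:exact}.}
\label{tab}
\end{table}

\noindent\textbf{Contributions.}
\begin{enumerate}
\item Our main result (Theorem~\ref{thm:cvx}) is that no method based on exact Newton solves improves on NAG by more than a constant factor, in the worst case over high-dimensional smooth convex functions. The method may use randomization, momentum, unlimited memory and arbitrary right-hand sides. The bound does not depend on the Lipschitz constant $\LH>0$ of the Hessian, although one solve suffices when $\LH=0$. An exact solution passes every relative residual test. The bound therefore also limits any guarantee that assumes nothing about the inner solver except such a test.

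\item For strongly convex functions and deterministic methods we prove the lower bound $\Omega(\min\{\sqrt\kappa,\chi^{14/31}\})$ for a fixed relative accuracy (Theorem~\ref{thm:sc}). It matches NAG when $\chi\ge\kappa^{31/28}$. At $\chi=\kappa^{31/28}$, truncated solves need only $\bO(\kappa^{31/98})$ iterations.

\item Conversely, one truncated CR run on $\HH\s=-\g$ per iteration gives the rate $\bO(k^{-7/2})$ for convex functions with Lipschitz Hessian, after a logarithmic start-up phase (Theorem~\ref{thm:upper}). The method needs no problem constants. In the regime where second-order information helps, its total number of operations also has the optimal order, up to start-up terms.
\end{enumerate}

\noindent\textbf{Related work.} The earlier negative results on Newton directions that we know of concern particular step rules \cite{JT16,KSJ18}. The oracle lower bounds of \cite{AS17,ASS19} allow the whole Hessian. They give the first-order rate only when the Hessian varies quickly, and they become trivial as $\LH\to0$. Lower bounds based on quadratics apply to gradients and Hessian-vector products \cite{Nes18,BHSW20,Tup26}, but a single solve defeats them. Some restriction involving $\LH$ is unavoidable in Theorem~\ref{thm:sc}, because path following with unregularized solves is fast on strongly convex functions when $\LH$ is small \cite{DN24}.

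The exponents in our upper bound are not new. Carmon et al.\ \cite{CHJJS22} obtain them by searching over the regularization and applying CR to each regularized system, and our outer loop uses their damped form of Monteiro--Svaiter acceleration. Our addition is the inner step. We show that a truncated conjugate gradient (CG) step for the unregularized system, as in \cite{Ste83}, comes with the certificate that acceleration needs. This places the upper and lower bounds on the same linear system.

\medskip
Section~\ref{sec:cr} develops the inner solver, and Section~\ref{sec:outer} analyzes the outer method. Section~\ref{sec:lower} proves the lower bounds and can be read on its own. All results assume exact arithmetic.

\medskip
\noindent\textbf{Notations and Definitions.} Norms are Euclidean for vectors and spectral for matrices, unless marked otherwise. We write $\g(\x)=\nabla f(\x)$, $\HH(\x)=\nabla^2f(\x)$ and $\delta(\x)=f(\x)-f^*$, where $f^*=f(\x^*)$ is the minimum in \eqref{eq:min}. The Krylov subspaces are $\mathcal K_t=\operatorname{span}\{\g,\HH\g,\dots,\HH^{t-1}\g\}$. As in \cite{LR25}, an \emph{operation} is a function evaluation, a gradient evaluation or a Hessian-vector product. The letters $C$ and $C'$, and the notation $\bO(\cdot)$ in formal statements, stand for absolute constants.

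\begin{assumption}\label{ass}
The function $f$ is convex, its Hessian is $\LH$-Lipschitz with $\LH>0$, and it has a minimizer $\x^*$ with $\|\x_0-\x^*\|\le D$.
\end{assumption}
We use the standard consequences \cite{NP06}
\begin{equation}\label{eq:taylor}
\begin{aligned}
|f(\y+\s)-f(\y)-\lr{\g(\y),\s}-\tfrac12\lr{\s,\HH(\y)\s}|&\le\tfrac{\LH}{6}\|\s\|^3,\\
\|\g(\y+\s)-\g(\y)-\HH(\y)\s\|&\le\tfrac{\LH}{2}\|\s\|^2.
\end{aligned}
\end{equation}

\begin{definition}
The class $\mathcal F_d(\Lg,\LH,D)$ consists of the functions on $\R^d$ that satisfy Assumption~\ref{ass} with $\x_0=\f 0$, and $\f 0\prec\HH(\x)\preceq\Lg\f I$ for all $\x$.
\end{definition}

\begin{definition}[Exact-Solve Method]\label{def:exact}
An exact-solve method with $k$ calls accesses $f$ only through $k$ adaptive calls to the oracle
\[
(\x,\vv)\longmapsto\bigl(f(\x),\ \g(\x),\ \HH(\x)\vv,\ \HH(\x)^{-1}\vv\bigr),
\]
and then outputs a point $\hat\x$. The queries and the output are arbitrary measurable functions of the previous answers and, for a randomized method, of a random seed.
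\end{definition}

\section{The Conjugate Residual Method}\label{sec:cr}
Fix $\HH\succeq\f 0$ and $\g\ne\f 0$. The CR method starts from $\uu_0=\f 0$ and $\rr_0=\f p_0=-\g$. With $m_t=\lr{\rr_t,\HH\rr_t}$, and as long as $m_t>0$, it sets
\begin{equation}\label{eq:cr}
\alpha_t=\frac{m_t}{\|\HH\f p_t\|^2},\quad
\uu_{t+1}=\uu_t+\alpha_t\f p_t,\quad
\rr_{t+1}=\rr_t-\alpha_t\HH\f p_t,\quad
\f p_{t+1}=\rr_{t+1}+\frac{m_{t+1}}{m_t}\f p_t.
\end{equation}
Each step costs one product with $\HH$. We have $\rr_t=-\g-\HH\uu_t$, and $\uu_t$ minimizes the residual norm over $\mathcal K_t$; equivalently, $\rr_t\perp\HH\mathcal K_t$ \cite{HS52,Saa03}. Put $c_t=\|\rr_t\|^2/m_t$, with $c_t=\infty$ if $m_t=0$. The following identities are classical \cite{HS52,FS12}.

\begin{property}\label{prop}
Suppose $m_0,\dots,m_{t-1}>0$. For $0\le i<j\le t$,
\begin{gather}
\lr{\rr_i,\rr_j}=\|\rr_j\|^2,\qquad \lr{\rr_i,\HH\rr_j}=0,\label{eq:p1}\\
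\uu_j=\sum_{l<j}\frac{\|\rr_l\|^2-\|\rr_j\|^2}{m_l}\,\rr_l,\label{eq:p2}\\
1/c_i\le\|\HH\|\bigl(1-\|\rr_{i+1}\|^2/\|\rr_i\|^2\bigr).\label{eq:p3}
\end{gather}
\end{property}
\begin{proof}
Both $\rr_i-\rr_j$ and $\HH\rr_i$ lie in $\HH\mathcal K_j$, which gives \eqref{eq:p1}. Hence $\rr_0,\dots,\rr_{j-1}$ is an $\HH$-orthogonal basis of $\mathcal K_j$, and \eqref{eq:p2} follows from $\lr{\rr_l,\HH\uu_j}=\lr{\rr_l,\rr_0-\rr_j}$. Finally, $\|\rr_{i+1}\|^2\le\min_\alpha\|\rr_i-\alpha\HH\rr_i\|^2\le\|\rr_i\|^2-m_i/\|\HH\|$.
\end{proof}

By \eqref{eq:p1}, the $t$-th CG iterate is $\sum_{j<t}c_j\rr_j$. Each $-\rr_j$ is the gradient of the quadratic model at $\uu_j$. The CG iterate is therefore a gradient step with step size $\sum_{j<t}c_j$, in which the gradient is taken at a weighted average of the CR iterates. Algorithm~\ref{alg:inner} follows the CG path and records this step size and this average. It stops when the step size reaches a target or the residual becomes small.

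\begin{algorithm}[htbp]
\caption{Conjugate Residual with Averaging}\label{alg:inner}
\begin{algorithmic}[1]
\Require $\HH\succeq\f 0$, $\g\neq\f 0$, $\bar\tau>0$, $L>0$. Let $T(\s)=\min\{\bar\tau,\,1/(5L\|\s\|)\}$ and $T(\f 0)=\bar\tau$.
\State $\s\gets\f 0$, $\z\gets\f 0$, $\sigma\gets0$
\For{$t=0,1,\dots$}
\If{$T(\s)\|\rr_t\|\le\|\s\|$} \Comment{Residual exit}
\State $\tau\gets T(\s)$; \Return $\bigl(\s,\ (\z+(\tau-\sigma)\uu_t)/\tau,\ \tau\bigr)$
\EndIf
\If{$\sigma+b=T(\s+b\rr_t)$ for some finite $b\in(0,c_t]$} \Comment{Step-size exit}
\State $\tau\gets\sigma+b$; \Return $\bigl(\s+b\rr_t,\ (\z+b\uu_t)/\tau,\ \tau\bigr)$
\EndIf
\State $\s\gets\s+c_t\rr_t$, $\z\gets\z+c_t\uu_t$, $\sigma\gets\sigma+c_t$; take the CR step \eqref{eq:cr}
\EndFor
\end{algorithmic}
\end{algorithm}

By \eqref{eq:p1}, the function $b\mapsto\sigma+b-T(\s+b\rr_t)$ is increasing on $[0,\infty)$. It is also continuous and unbounded. Thus $\sigma<T(\s)$ at the start of every pass, and a CR step is taken only when $m_t>0$. We denote the output by $(\s,\bar\s,\tau)$. It satisfies $\s\ne\f 0$ and $\tau=T(\s)$.

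\begin{lemma}\label{lem:cost}
Algorithm~\ref{alg:inner} uses at most $7\sqrt{\bar\tau\|\HH\|}+2$ products with $\HH$.
\end{lemma}
\begin{proof}
Suppose that the residual exit is not taken in pass $t$. Then $\|\sum_{j<t}c_j\rr_j\|<\bar\tau\|\rr_t\|$. Split $\{0,\dots,t-1\}$ into the intervals
\[
G_i=\{j<t:\ 2^i\|\rr_t\|\le\|\rr_j\|<2^{i+1}\|\rr_t\|\},\qquad i\ge0.
\]
By \eqref{eq:p1}, $\|\sum_{j<t}c_j\rr_j\|\ge2^i\|\rr_t\|\sum_{j\in G_i}c_j$, so $\sum_{j\in G_i}c_j\le2^{-i}\bar\tau$. By \eqref{eq:p3}, $\sum_{j\in G_i}1/c_j\le4\|\HH\|$: the last index contributes at most $\|\HH\|$, and the others telescope to at most $3\|\HH\|$. The Cauchy--Schwarz inequality gives $|G_i|^2\le4\cdot2^{-i}\bar\tau\|\HH\|$. Summing over $i$ yields $t\le7\sqrt{\bar\tau\|\HH\|}$.
\end{proof}

\begin{lemma}\label{lem:model}
Let $q(\s)=\lr{\g,\s}+\frac12\lr{\s,\HH\s}$ and $\bar\rr=-\g-\HH\bar\s$. The output of Algorithm~\ref{alg:inner} satisfies
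\[
\|\bar\s\|\le\|\s\|,\qquad \tau\|\bar\rr\|\le2\|\s\|,\qquad
q(\bar\s)+\lr{\bar\rr,\bar\s}-q(\s)\ge\frac{\|\s\|^2}{2\tau}.
\]
\end{lemma}
\begin{proof}
Let $t$ be the last pass, and let $\mathcal C$ be the convex cone generated by $\rr_0,\dots,\rr_t$. By \eqref{eq:p1}, any two vectors in $\mathcal C$ have a nonnegative inner product. We have $\s=\sum_{j\le t}b_j\rr_j$, with $b_j=c_j$ for $j<t$ and $0\le b_t\le c_t$. The point $\bar\s$ is a convex combination of $\uu_0,\dots,\uu_t$. So \eqref{eq:p2} shows that $\bar\s$ and $\s-\bar\s$ both lie in $\mathcal C$, which gives $\|\bar\s\|\le\|\s\|$.

By construction $\tau\bar\rr=\s+\omega\rr_t$, where $\omega=0$ at the step-size exit and $\omega=\tau-\sigma$ at the residual exit. In both cases $\omega\ge0$ and $\omega\|\rr_t\|\le\|\s\|$. Hence $\bar\rr\in\mathcal C$, $\tau\|\bar\rr\|\le2\|\s\|$ and $\lr{\bar\rr,\s}\ge\|\s\|^2/\tau$.

The vector $\rr=-\g-\HH\s$ satisfies $\lr{\rr_j,\rr}=\|\rr_j\|^2-b_jm_j\ge0$ for all $j\le t$. Therefore
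\[
\lr{\s-\bar\s,\HH(\s-\bar\s)}=\lr{\s-\bar\s,\bar\rr-\rr}\le\lr{\s-\bar\s,\bar\rr}\le\lr{\s,\bar\rr}.
\]
Expanding $q$ at $\bar\s$ gives $q(\bar\s)+\lr{\bar\rr,\bar\s}-q(\s)=\lr{\bar\rr,\s}-\frac12\lr{\s-\bar\s,\HH(\s-\bar\s)}\ge\frac12\lr{\bar\rr,\s}$.
\end{proof}

\section{Accelerated Newton-Conjugate-Residual}\label{sec:outer}
Algorithm~\ref{alg:outer} calls the inner solver once per iteration. In the spirit of \cite{LR25}, it judges the result by values of the objective. With $\bar\g=\g(\y+\bar\s)$, the test is
\begin{equation}\label{eq:test}
f(\y+\s)\le f(\y+\bar\s)-\lr{\bar\g,\bar\s}-\frac{\tau}{20}\|\bar\g\|^2-\frac{\|\s\|^2}{10\tau}.
\end{equation}
Apart from the inner solve, an iteration costs two gradients and two function values.

\begin{algorithm}[htbp]
\caption{Accelerated Newton-Conjugate-Residual}\label{alg:outer}
\begin{algorithmic}[1]
\Require $\x_0$ and initial guesses $\bar\tau_0>0$, $L_0>0$
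\State $\vv_0\gets\x_0$, $A_0\gets0$, $L\gets L_0$
\For{$k=0,1,\dots$}
\State Let $a>0$ solve $10a^2=\bar\tau_k(A_k+a)$
\State $\y\gets(A_k\x_k+a\vv_k)/(A_k+a)$; if $\g(\y)=\f 0$, \Return $\y$
\State $(\s,\bar\s,\tau)\gets$ Algorithm~\ref{alg:inner} with $(\HH(\y),\g(\y),\bar\tau_k,L)$
\If{\eqref{eq:test} fails} \Comment{Type \texttt{REJ}}
\State $(\x_{k+1},\vv_{k+1},A_{k+1})\gets(\x_k,\vv_k,A_k)$, $L\gets2L$
\Else \Comment{Type \texttt{FULL} if $\tau=\bar\tau_k$, else \texttt{SHORT}}
\State $\gamma\gets\tau/\bar\tau_k$, $A_{k+1}\gets A_k+\gamma a$, $\vv_{k+1}\gets\vv_k-\gamma a\bar\g$
\State $\x_{k+1}\gets\bigl((1-\gamma)A_k\x_k+\gamma(A_k+a)(\y+\s)\bigr)/A_{k+1}$
\EndIf
\State $\bar\tau_{k+1}\gets2\bar\tau_k$ if the type is \texttt{FULL}, and $\bar\tau_{k+1}\gets\bar\tau_k/2$ otherwise
\EndFor
\end{algorithmic}
\end{algorithm}

Throughout this section Assumption~\ref{ass} holds and $L_0\le\LH$; for a larger guess, replace $\LH$ by $L_0$. If the method returns $\y$, it has found a minimizer, so we consider only the iterations before that. Define
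\[
k_0=1+\ln(\LH/L_0)+|\ln(\bar\tau_0\LH D)|.
\]
Here $\Lg$ only needs to bound $\|\HH(\x)\|$ on the ball $\|\x-\x^*\|\le9D$.

\begin{lemma}\label{lem:accept}
The test \eqref{eq:test} holds whenever $L\ge\LH$. Hence $L\le2\LH$ throughout, and at most $1+\log_2(\LH/L_0)$ iterations have type \texttt{REJ}.
\end{lemma}
\begin{proof}
If $L\ge\LH$, then $\tau=T(\s)$ gives $\LH\tau\|\s\|\le1/5$. By \eqref{eq:taylor} and Lemma~\ref{lem:model}, $\tau\|\bar\g\|\le2.1\|\s\|$ and
\[
f(\y+\bar\s)-\lr{\bar\g,\bar\s}-f(\y+\s)\ge\frac{\|\s\|^2}{2\tau}-\frac56\LH\|\s\|^3\ge\frac{\|\s\|^2}{3\tau}.
\]
Since $2.1^2/20+1/10<1/3$, the test holds.
\end{proof}

\begin{lemma}\label{lem:pot}
Let $\Phi_k=A_k\delta(\x_k)+\frac12\|\vv_k-\x^*\|^2$. Every \texttt{FULL} or \texttt{SHORT} iteration satisfies
\begin{equation}\label{eq:pot}
\Phi_{k+1}\le\Phi_k-\frac{(A_k+a)\|\s\|^2}{10\bar\tau_k}.
\end{equation}
Moreover, $A_k\delta(\x_k)\le D^2/2$ for all $k$, and every point $\y$ lies within $9D$ of $\x^*$.
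\end{lemma}
\begin{proof}
Let $\ell\le f$ be the linearization of $f$ at $\y+\bar\s$. The first two terms on the right of \eqref{eq:test} sum to $\ell(\y)$. By the definition of $\y$,
\[
(A_k+a)(\ell(\y)-f^*)\le A_k\delta(\x_k)+a\lr{\bar\g,\vv_k-\x^*}.
\]
Convexity and \eqref{eq:test} now give
\[
A_{k+1}\delta(\x_{k+1})\le A_k\delta(\x_k)+\gamma a\lr{\bar\g,\vv_k-\x^*}-\gamma(A_k+a)\Bigl(\frac{\tau}{20}\|\bar\g\|^2+\frac{\|\s\|^2}{10\tau}\Bigr).
\]
Add $\frac12\|\vv_{k+1}-\x^*\|^2$ and use $\gamma^2a^2/2=\gamma(A_k+a)\tau/20$. This proves \eqref{eq:pot}. In particular $\Phi_k\le D^2/2$ and $\|\vv_k-\x^*\|\le D$.

Also by \eqref{eq:pot}, $((A_k+a)\|\s\|/a)^2=10(A_k+a)\|\s\|^2/\bar\tau_k\le50D^2$. The identity
\[
A_{k+1}(\x_{k+1}-\x^*)=A_k(\x_k-\x^*)+\gamma a\bigl(\vv_k-\x^*+(A_k+a)\s/a\bigr)
\]
then gives $\|\x_k-\x^*\|\le9D$ by induction. The same bound follows for $\y$.
\end{proof}

\begin{lemma}\label{lem:count}
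For every $k$ we have $k\le C((\LH DA_k)^{2/7}+k_0)$. Iterations $0,\dots,k$ use at most $C(k+1+\sqrt{\Lg(\bar\tau_0+A_k)})$ operations.
\end{lemma}
\begin{proof}
Put $X_j=1+\LH DA_j$, $h_j=\LH D\bar\tau_j$ and $E_j=|\log_2(h_jX_j^{-3/7})|$. Call iteration $j$ \emph{corrective} if it is \texttt{FULL} with $h_j\le X_j^{3/7}/2$, or \texttt{SHORT} with $h_j\ge2X_j^{3/7}$. Then
\[
E_{j+1}\le E_j\pm1+\tfrac37\log_2(X_{j+1}/X_j),
\]
with the minus sign for corrective iterations. Among iterations $j<k$, the corrective ones therefore outnumber the others by at most $E_0+\log_2X_k$. Lemma~\ref{lem:accept} bounds the number of rejections. It remains to count two kinds of iterations. Write $\hat a=\LH Da$, so that $10\hat a^2=h_j(X_j-1+\hat a)$ and $\hat a\ge h_j/10$.

\emph{Case 1: \texttt{FULL} with $h_j>X_j^{3/7}/2$.} Here $\hat a\ge1/20$, so $X_j-1+\hat a\ge X_j/20$, and hence $X_{j+1}-X_j=\hat a\ge X_j^{5/7}/20$. This gives $X_{j+1}^{2/7}-X_j^{2/7}\ge1/75$. There are at most $75X_k^{2/7}$ such iterations.

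\emph{Case 2: \texttt{SHORT} with $h_j<2X_j^{3/7}$.} Here $\|\s\|=1/(5L\tau)\ge1/(10\LH\bar\tau_j)$, and \eqref{eq:pot} gives
\[
\frac{\Phi_j-\Phi_{j+1}}{D^2}\ge\frac{X_j-1+\hat a}{1000\,h_j^3}\ge10^{-5}X_j^{-2/7}.
\]
For the last inequality, use $X_j-1\ge X_j/2$ if $X_j\ge2$, and use $\hat a\ge h_j/10$ and $h_j<3$ otherwise. There are at most $10^5X_k^{2/7}$ such iterations. This proves the first claim.

For the second claim, a \texttt{FULL} iteration has $\sqrt{A_{j+1}}-\sqrt{A_j}\ge a/(2\sqrt{A_{j+1}})=\sqrt{\bar\tau_j/40}$. Let $S$ and $S'$ be the sums of $\sqrt{\bar\tau_j}$ over the \texttt{FULL} iterations $j<k$ and over the remaining ones. Then $S\le\sqrt{40A_k}$, and the update of $\bar\tau_j$ gives
\[
\sqrt{\bar\tau_k}+(1-2^{-1/2})S'=\sqrt{\bar\tau_0}+(\sqrt2-1)S.
\]
Thus $\sum_{j\le k}\sqrt{\bar\tau_j}\le C\sqrt{\bar\tau_0+A_k}$. Now apply Lemma~\ref{lem:cost}, with $\|\HH(\y)\|\le\Lg$ by Lemma~\ref{lem:pot}.
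\end{proof}

\begin{theorem}[Truncated Solves]\label{thm:upper}
Let Assumption~\ref{ass} hold, let $L_0\le\LH$, and let $\Lg$ bound the Hessian within distance $9D$ of $\x^*$. Algorithm~\ref{alg:outer} satisfies $\delta(\x_k)\le C\LH D^3/k^{7/2}$ for all $k\ge C'k_0$. It reaches $\delta\le\varepsilon$ within
\[
K=\bO\bigl((\LH D^3/\varepsilon)^{2/7}+k_0\bigr)\ \text{iterations and}\quad
\bO\bigl(K+\sqrt{\Lg\bar\tau_0}+\sqrt{\Lg D^2/\varepsilon}\bigr)\ \text{operations.}
\]
\end{theorem}
\begin{proof}
For $k\ge C'k_0$, Lemma~\ref{lem:count} gives $\LH DA_k\ge k^{7/2}/C$, and Lemma~\ref{lem:pot} gives the rate. For the two counts, let $K$ be the first index with $A_K\ge D^2/(2\varepsilon)$, and apply Lemma~\ref{lem:count} with $k=K-1$.
\end{proof}

\begin{remark}
Deterministic methods with the full Hessian need $\Omega(\min\{\sqrt{\Lg D^2/\varepsilon},(\LH D^3/\varepsilon)^{2/7}\})$ query points in high dimension \cite{ASS19}. Algorithm~\ref{alg:outer} uses three points per iteration. When the second term is the smaller one, its iteration count is therefore optimal up to the start-up terms. By Theorem~\ref{thm:cvx}, so is its operation count.
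\end{remark}

\begin{corollary}\label{cor:sc}
Let Assumption~\ref{ass} hold, let $\mu\f I\preceq\HH(\x)\preceq\Lg\f I$ everywhere with $\mu>0$, and let $\varepsilon\le\mu D^2/2$. Run Algorithm~\ref{alg:outer} with $\bar\tau_0=1/\mu$ and $L_0=\LH$, and restart it from $\x_k$ whenever $A_k\ge4/\mu$. With $\kappa=\Lg/\mu$ and $\chi=\LH D/\mu$, it reaches $\delta\le\varepsilon$ within $\bO(\chi^{2/7}+\ln(\mu D^2/\varepsilon))$ iterations and $\bO(\chi^{2/7}+\sqrt\kappa\ln(\mu D^2/\varepsilon))$ operations.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:pot}, a run that starts within $2^{-i}D$ of $\x^*$ ends with $\delta\le4^{-i}\mu D^2/8$, and hence within $2^{-i-1}D$ of $\x^*$. Apply Lemma~\ref{lem:count} with the distance bound $\max\{2^{-i}D,\mu/\LH\}$. The run takes $\bO(1+(2^{-i}\chi)^{2/7})$ iterations and $\bO(\sqrt\kappa)$ further operations. Sum over $i$.
\end{proof}

\section{Lower Bounds for Exact Solves}\label{sec:lower}
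The usual hard quadratic has a sparse Hessian and a dense inverse, so one solve reveals its minimizer. We repair this by adding a slack variable to each equation:
\begin{equation}\label{eq:slack}
Q(\uu,\w)=\tfrac12\|\M\uu-\cc+\eta\w\|^2+\tfrac\nu2\|\uu\|^2.
\end{equation}
Let $\HH_Q$ be the Hessian of $Q$. Direct elimination shows that $(\s_1,\s_2)=\HH_Q^{-1}(\vv_1,\vv_2)$ is given by
\begin{equation}\label{eq:inverse}
\s_1=\frac1\nu\Bigl(\vv_1-\frac1\eta\M^\top\vv_2\Bigr),\qquad
\s_2=\frac1\eta\Bigl(\frac1\eta\vv_2-\M\s_1\Bigr).
\end{equation}
A solve with $\HH_Q$ is thus worth only two matrix-vector products. The quadratic $Q$ is easy to minimize, since the slack can absorb the whole residual. We prevent this with a nonlinear penalty on $\w$. The task is to make the penalty's curvature vanish in every direction that the method has not yet found.

\subsection{Strongly Convex Setting}
\begin{theorem}\label{thm:sc}
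There is an absolute constant $c>0$ with the following property. Let $\mu,\Lg,\LH,D>0$, $\kappa=\Lg/\mu$, $\chi=\LH D/\mu$ and
\[
1\le k\le c\min\{\sqrt\kappa,\ \chi^{14/31}\}.
\]
For every deterministic exact-solve method with $k$ calls in dimension $d=6k+3$, there is a $\mu$-strongly convex $f\in\mathcal F_d(\Lg,\LH,D)$ on which $\delta(\hat\x)\ge\mu D^2$.
\end{theorem}
\begin{proof}
Set
\[
n=2k+1,\qquad \eta=n^{-3/7},\qquad \nu=\eta^{-2}=n^{6/7},\qquad U=\nu^2=n^{12/7}.
\]
We use three nonnegative convex functions, each with zero value and zero gradient at the origin.
\begin{itemize}
\item $\psi:\R\to\R$ has $\psi''(t)=\min\{|t|,n^2\}$.
\item $\phi(t)=\nu^3\phi_0(t/\nu)$. Here $\phi_0$ is a fixed smooth even function with $0\le\phi_0''\le1$, $\phi_0''=1$ on $[-1,1]$ and $\phi_0''=0$ outside $[-2,2]$. Thus $\phi''=\nu$ on $[-\nu,\nu]$, and $\phi(U)\le2U^2$.
\item $\theta(\z)=\nu^2h(\|\z\|^2/\nu^2)$ on $\R^3$. Here $h$ is a fixed smooth convex function with $h=0$ on $[0,\frac14]$ and $h'=\frac12$ on $[1,\infty)$. Thus $\theta$ vanishes near $\f 0$, $\nabla^2\theta(\z)\succeq\f I$ for $\|\z\|\ge\nu$, and $\|\z\|^2-\nu^2\le2\theta(\z)\le\|\z\|^2$.
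\end{itemize}
For $\x=(\uu,\w)\in\R^{2n}$, put $u_0=U$, $e_i=u_{i-1}-u_i-\eta w_i$ and $\z_i=(u_{i-1},u_i,w_i)$. Define
\[
F(\x)=\sum_{i=1}^n\Bigl[96n^2e_i^2+192\,\psi(w_i)+\phi(u_i)+\theta(\z_i)\Bigr].
\]
Each coordinate appears in at most two summands. Hence $\|\nabla^2F\|\le Cn^2$, and $\nabla^2F$ is $C$-Lipschitz.

\emph{Step 1: strong convexity.} Take a direction $(\dot\uu,\dot\w)$, with $\dot u_0=0$ and $\dot e_i=\dot u_{i-1}-\dot u_i-\eta\dot w_i$. If $\|\z_i\|\ge\nu$, the term $\theta(\z_i)$ contributes at least $\dot u_i^2+\dot w_i^2$ to the second derivative. Otherwise $i\ge2$ and $\phi''(u_{i-1})=\phi''(u_i)=\nu=\eta^{-2}$, so
\[
\dot u_i^2+\dot w_i^2\le3\phi''(u_{i-1})\dot u_{i-1}^2+4\phi''(u_i)\dot u_i^2+3\nu\dot e_i^2.
\]
Summing over $i$ gives $\nabla^2F\succeq\f I/7$.

\emph{Step 2: the gap.} At $\uu=(U,\dots,U)$ and $\w=\f 0$ we have $F\le3nU^2$. Since $2F(\x)\ge\|\x\|^2-n\nu^2$, the minimizer has squared norm at most $7nU^2$.

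Now suppose $u_n=0$, so that $\sum_ie_i+\eta\sum_iw_i=U$. If $\sum_ie_i\ge U/2$, then $F\ge24nU^2$. Otherwise the mean of the $w_i$ is at least $U/(2\eta n)=n^{8/7}/2$. Jensen's inequality then gives $F\ge192n\,\psi(n^{8/7}/2)=4nU^2$. Therefore
\begin{equation}\label{eq:gap}
u_n=0\quad\Longrightarrow\quad F(\x)-\min F\ge nU^2=n^{31/7}.
\end{equation}

\emph{Step 3: each call reveals at most two indices.} Let $V_t=\{\x:u_i=w_i=0\text{ for }i>t\}$. Let $\f B$ be the Hessian of $96n^2\sum_ie_i^2+\frac\nu2\|\uu\|^2$. This function is a multiple of one of the form \eqref{eq:slack}, with $\M$ lower bidiagonal. By \eqref{eq:inverse}, both $\f B$ and $\f B^{-1}$ map $V_t$ into $V_{t+1}$.

Let $\x,\vv\in V_t$ and $\HH=\nabla^2F(\x)$. We have $e_i=0$ and $\z_i=\f 0$ for $i>t+1$, and also $\psi''(0)=0$ and $\phi''(0)=\nu$. It follows that $\nabla F(\x)\in V_{t+1}$, and that $\HH=\f B+\f S$ with the range of $\f S$ in $V_{t+1}$. Hence $\HH\vv\in V_{t+1}$ and
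\[
\HH^{-1}\vv=\f B^{-1}(\vv-\f S\HH^{-1}\vv)\in V_{t+2}.
\]

\emph{Step 4: rotation and scaling.} We use the standard resisting oracle \cite{NY83,CDHS20}. For $\f O\in\R^{d\times2n}$ with orthonormal columns, let
\[
F_{\f O}(\x)=F(\f O^\top\x)+\tfrac12\|\x-\f O\f O^\top\x\|^2.
\]
This function has the same curvature bounds as $F$. Each index $i$ owns two columns, those of $u_i$ and $w_i$. On receiving the $j$-th query $(\x_j,\vv_j)$, choose the columns with indices $2j-1$ and $2j$. Take them orthogonal to the earlier columns and to all vectors queried so far. All later columns will also be orthogonal to these vectors, so $\f O^\top\x_j,\f O^\top\vv_j\in V_{2j-2}$. By Step~3, the answer depends only on the columns already chosen. At the end, choose the columns with index $n$ orthogonal to $\hat\x$ as well. This is possible because $d=2n+2k+1$. Then \eqref{eq:gap} applies to $\f O^\top\hat\x$.

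Finally, apply this argument in the rescaled variables of $f(\x)=7\mu\lambda^2F_{\f O}(\x/\lambda)$, where $\lambda=D/(\sqrt7\,n^{31/14})$. This $f$ is $\mu$-strongly convex, $\|\x^*\|\le D$, and $\delta(\hat\x)\ge\mu D^2$. Its Hessian is bounded by $C\mu n^2$ and is $(C\mu n^{31/14}/D)$-Lipschitz. These constants are at most $\Lg$ and $\LH$ when $c$ is small enough.
\end{proof}

\begin{remark}
Steps 1--3 also cover any method that keeps its queries and output in the span of the previous answers, even if it chooses the coefficients with full knowledge of $f$. For such methods, exact line searches and exact subspace searches may be granted for free.
\end{remark}

\subsection{General Convexity and Randomized Methods}
Without a prescribed $\mu$, the parameter $\eta$ can be arbitrarily small, and the dependence on $\LH$ disappears. We also remove the restriction to deterministic methods.

\begin{theorem}[Exact Solves]\label{thm:cvx}
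There is an absolute constant $c>0$ with the following property. Let $\Lg,\LH,D>0$, $k\ge1$ and $d=400(8k+1)^3$. For every deterministic or randomized exact-solve method with $k$ calls, there is a function $f\in\mathcal F_d(\Lg,\LH,D)$ on which
\[
\Pr\Bigl(\delta(\hat\x)\ge c\,\frac{\Lg D^2}{k^2}\Bigr)\ge\frac34.
\]
\end{theorem}

NAG attains $\bO(\Lg D^2/k^2)$ with $k$ gradients \cite{Nes18}, so the bound is tight. We prove it by simulating the method with matrix-vector products alone. For these we need the next lemma. Bounds of this kind are known \cite{BHSW20,CDLLN23}, and we prove the required form in Appendix~\ref{app}.

\begin{lemma}\label{lem:matvec}
Let $n\ge2$ and $N=200n^3$. There is a random pair $(\M,\cc)$, with $\M\in\R^{N\times N}$ symmetric and invertible, $\|\M\|\le1$ and $\|\M^{-1}\cc\|=1$, for which the following holds. Suppose a randomized algorithm is given $\cc$, makes at most $n-1$ products with $\M$, and outputs $\hat\uu$. Then $\|\M\hat\uu-\cc\|^2\ge1/(8n^2)$ with probability at least $9/10$.
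\end{lemma}

A separable penalty no longer works, because one random query would switch on its curvature in all coordinates. We use a smoothed maximum instead, as in \cite{GN15}. Random offsets ensure that each query meets at most one new piece of the maximum. They play a similar role in the isolation lemma \cite{MVV87} and in the first-order lower bounds of \cite{All26}.

\begin{proof}[Proof of Theorem~\ref{thm:cvx}]
The map $f\mapsto(\Lg D^2/16)f(2\,\cdot/D)$ reduces the claim to the case $\Lg=4$, $D=2$ and arbitrary $\LH>0$. Let $n=8k+1$ and $\nu=1/(128n^2)$. Take $N$ and $(\M,\cc)$ from Lemma~\ref{lem:matvec}.

\emph{Step 1: the function.} Let $\f a_1,\dots,\f a_{2N}$ be the coordinate vectors of $\R^N$ and their negatives. Let $\xi_1,\dots,\xi_{2N}$ be independent exponential variables with mean $R$, independent of $(\M,\cc)$. Choose $R$ so small that the event
\[
\mathcal E=\{\max\nolimits_j\xi_j\le1/(4\sqrt N)\}
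\]
has probability at least $19/20$. Then choose $0<\rho\le\min\{1/(4\sqrt N),\,R/(240kN^2)\}$. Put
\[
P_0(\w)=\max_j\bigl(\lr{\f a_j,\w}-\xi_j\bigr).
\]
Let $P$ be the convolution of $P_0$ with a fixed smooth symmetric probability density supported in the ball of radius $\rho$. Then $P$ is smooth and convex, and $P_0\le P\le P_0+\rho$. Since $P_0$ is $1$-Lipschitz, the second and third derivatives of $P$ are bounded uniformly in $\w$ and $\xi$. So we can fix $0<\beta\le\nu/2$, independently of $\xi$, such that $\beta\nabla^2P$ is bounded by $1$ and is $\LH$-Lipschitz. With $\eta=\beta/(4\sqrt N)$ and $Q$ from \eqref{eq:slack}, define
\[
f(\uu,\w)=Q(\uu,\w)+\beta P(\w).
\]
Its Hessian is positive definite, bounded by $4$, and $\LH$-Lipschitz.

\emph{Step 2: the minimizer and the gap.} Assume $\mathcal E$. Then
\begin{equation}\label{eq:Plow}
P(\w)\ge\frac{\|\w\|-1/4}{\sqrt N},\qquad P(\f 0)\le\frac1{4\sqrt N},\qquad
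f^*\le f(\M^{-1}\cc,\f 0)\le\frac\nu2+\frac\beta4.
\end{equation}
At the minimizer, $Q(\uu^*,\w^*)\le f^*+\beta/4\le\nu$. Hence $\|\uu^*\|^2\le2$ and $\|\M\uu^*-\cc+\eta\w^*\|\le1$. Stationarity in $\w$ gives $\|\nabla P(\w^*)\|\le\eta/\beta=1/(4\sqrt N)$. Combining $P(\f 0)\ge P(\w^*)-\|\nabla P(\w^*)\|\|\w^*\|$ with \eqref{eq:Plow} gives $\|\w^*\|\le2/3$. Thus $\|\x^*\|\le2$, and $f\in\mathcal F_{2N}(4,\LH,2)$.

Next let $(\uu,\w)$ be any point for which $\rr=\M\uu-\cc$ has $\|\rr\|^2\ge1/(8n^2)=16\nu$. If $\eta\|\w\|\le\|\rr\|/2$, then $Q\ge\|\rr\|^2/8\ge2\nu$. Otherwise $\beta\|\w\|/\sqrt N=4\eta\|\w\|\ge2\|\rr\|\ge2\nu$. In both cases $f\ge2\nu-\beta/4$. Therefore
\begin{equation}\label{eq:gap2}
\|\M\uu-\cc\|^2\ge1/(8n^2)\quad\Longrightarrow\quad\delta(\uu,\w)\ge\nu.
\end{equation}

\emph{Step 3: each call reveals at most one new piece.} Define
\[
I(\w)=\{j:\ \lr{\f a_j,\w}-\xi_j\ge P_0(\w)-3\rho\}.
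\]
Within distance $3\rho/2$ of $\w$, the maximum in $P_0$ is attained on $I(\w)$. So $P(\w)$, $\nabla P(\w)$ and $\nabla^2P(\w)$ are determined by $I(\w)$ and its offsets. Moreover, the range of $\nabla^2P(\w)$ lies in $\operatorname{span}\{\f a_j:j\in I(\w)\}$. We say that a query at $(\uu,\w)$ \emph{reveals} the set $I(\w)$ and these offsets.

Fix $(\M,\cc)$ and the method's seed. The next query is then a function of what has been revealed, and so is the value of $P_0$ at each earlier query. Given this history, the only constraint on an unrevealed $\xi_j$ is that it exceeds a known threshold. The unrevealed offsets are therefore conditionally independent shifted exponentials, each with density at most $1/R$.

Two unrevealed indices $j\ne j'$ can both belong to the next set $I(\w)$ only if
\[
|\lr{\f a_j-\f a_{j'},\w}-\xi_j+\xi_{j'}|\le3\rho.
\]
This has conditional probability at most $6\rho/R$. Let $\mathcal B$ be the event that some call reveals two or more new indices. A union bound over calls and pairs gives $\Pr(\mathcal B)\le k\cdot2N^2\cdot6\rho/R\le1/20$.

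\emph{Step 4: simulation.} We construct an algorithm of the kind in Lemma~\ref{lem:matvec}. It samples $\xi$ itself and runs the given method on $f$. It stops and outputs $\f 0$ as soon as $\mathcal B$ occurs. Otherwise it outputs the first block $\hat\uu$ of $\hat\x$.

To answer a call $(\x,\vv)$, it computes $f(\x)$ and $\g(\x)$ with two products by $\M$, and $\HH(\x)\vv$ with two more. By \eqref{eq:inverse}, two further products give $\HH_Q^{-1}\vv$. If the call reveals a new index $j$, it spends two more to compute and store $\HH_Q^{-1}(\f 0,\f a_j)$.

Let $\f E$ have the columns $(\f 0,\f a_j)$ for all indices revealed so far. By Step~3, $\HH(\x)=\HH_Q+\f E\f S\f E^\top$ for a known matrix $\f S\succeq\f 0$. Woodbury's identity gives
\[
\HH(\x)^{-1}\vv=\HH_Q^{-1}\vv-\HH_Q^{-1}\f E\,\bigl(\f I+\f S\f E^\top\HH_Q^{-1}\f E\bigr)^{-1}\f S\f E^\top\HH_Q^{-1}\vv,
\]
which needs no further product. The simulation is exact, and it uses at most $8k=n-1$ products.

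By Lemma~\ref{lem:matvec}, with probability at least $1-\frac1{10}-\frac1{20}-\frac1{20}=\frac45$, the event $\mathcal E$ holds, $\mathcal B$ fails, and $\|\M\hat\uu-\cc\|^2\ge1/(8n^2)$. In that case $f$ belongs to the class, and $\delta(\hat\x)\ge\nu\ge1/(128\cdot81k^2)$ by \eqref{eq:gap2}. Averaging over $(\M,\cc,\xi)$ gives one fixed $f$ in the class for which this holds with probability at least $3/4$ over the seed.
\end{proof}

\begin{remark}
By decreasing $\beta$, the derivatives of $f$ of orders $3,\dots,p$ can be made as small as we wish, for any fixed $p$. Assuming higher-order smoothness therefore does not help exact-solve methods.
\end{remark}

\section{Conclusion}
On high-dimensional convex problems with Lipschitz gradient and Hessian, a black box that solves Newton's system exactly is worth no more, in the worst case, than a gradient. One truncated CR run per iteration on the same system gives the optimal second-order rate. So a method that keeps Newton's system unregularized has to use its inner solver as more than a black box, which gives a precise form to the thesis of \cite{LR25}.

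The strongly convex picture is less complete. Our lower bound there covers only deterministic methods and a fixed relative accuracy, and we know it to be tight only when $\chi\ge\kappa^{31/28}$. The optimal number of exact solves for smaller $\chi$ remains open. We have not tested Algorithm~\ref{alg:outer} numerically.

\appendix
\section{Deferred Proofs}\label{app}
\begin{proof}[Proof of Lemma~\ref{lem:matvec}]
The argument follows the idea of the reduction to block Krylov methods in \cite{CDLLN23}.

\emph{The instance.} Let $\f J$ be half the adjacency matrix of the path on $2n$ vertices. It is invertible, $\|\f J\|\le1$, and $\f J^{-1}\f e_1=2(0,1,0,-1,\dots)$ has squared norm $4n$. Its eigenvalues $\lambda_1,\dots,\lambda_{2n}$ are simple, and the first components $\gamma_i$ of its unit eigenvectors are nonzero.

The vector $\y=(1,0,-1,0,\dots)$ has $\|\y\|^2=n$ and $\f J\y=\pm\f e_{2n}/2$. Hence $\lr{\y,\f J^j\f e_1}=0$ for $1\le j\le2n-1$. For every polynomial $\pi$ of degree at most $2n-1$ with $\pi(0)=1$, we get $\lr{\y,\pi(\f J)\f e_1}=1$, and so
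\begin{equation}\label{eq:poly}
\sum_i\gamma_i^2\pi(\lambda_i)^2=\|\pi(\f J)\f e_1\|^2\ge1/n.
\end{equation}
Let $m=100n^2$, and let $\f O$ be Haar distributed on the orthogonal group of $\R^{2nm}$. Set
\[
\M=\f O(\f J\otimes\f I_m)\f O^\top,\qquad \cc=\f O(\f e_1\otimes\f e_1)/(2\sqrt n).
\]
Let $\f P_i$ be the projector onto the $m$-dimensional eigenspace of $\M$ for $\lambda_i$. Then $\|\f P_i\cc\|^2=\gamma_i^2/(4n)$. Put $\hat\cc_i=\f P_i\cc/\|\f P_i\cc\|$.

\emph{Giving away information.} Fix the algorithm's seed. We may assume that it makes exactly $n-1$ products, and we regard its output as an $n$-th query. We define unit vectors $\z_1,\dots,\z_n$ recursively. Let $Z_t$ be the smallest $\M$-invariant subspace containing $\z_1,\dots,\z_t$, and let
\[
W_t=Z_t+\operatorname{span}\{\cc,\M\cc,\dots,\M^t\cc\}.
\]
For $t<n$ we have $\dim W_t\le3n^2$. After $t$ queries we disclose all vectors $\M^j\z_l$ with $l\le t$ and $j\ge0$, and the vectors $\M^j\cc$ with $j\le t$. As a function of these data, choose $\z_{t+1}\perp W_t$ so that query $t+1$ lies in $W_t+\R\z_{t+1}$. The answer to that query is determined by the next disclosure.

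The law of $(\M,\cc)$ is rotation invariant. Replacing $\M$ by $\f G\M\f G^\top$, for an orthogonal $\f G$ that fixes $W_t$ pointwise, leaves the data disclosed so far unchanged. The conditional law of $\M$ given these data is therefore invariant under every such replacement.

\emph{The subspace $Z_n$ nearly misses each $\hat\cc_i$.} Let $\boldsymbol\Pi_t$ be the orthogonal projector onto $Z_t$; it commutes with $\M$. Since $\z_{t+1}\perp Z_t$, passing to $Z_{t+1}$ adds the directions $\f P_i\z_{t+1}$, which are orthogonal to $Z_t$ and to each other. Thus
\[
\|\boldsymbol\Pi_{t+1}\hat\cc_i\|^2-\|\boldsymbol\Pi_t\hat\cc_i\|^2=\frac{\lr{\z_{t+1},\hat\cc_i}^2}{\|\f P_i\z_{t+1}\|^2}.
\]
By the invariance above, this ratio has the same conditional law as if $\z_{t+1}$ were a standard Gaussian vector in $W_t^\perp$, independent of $\M$. The numerator is then the square of a centered Gaussian of variance at most $1$. The denominator is at least the squared norm of the projection onto $\operatorname{range}(\f P_i)\cap W_t^\perp\cap\hat\cc_i^\perp$. Given $\M$, this is a chi-squared variable that is independent of the numerator and has at least $m-3n^2-1$ degrees of freedom. So the ratio has mean at most $1/(m-3n^2-3)\le2/m$.

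Summing over $i$ and $t$ gives $\mathbb E\sum_i\|\boldsymbol\Pi_n\hat\cc_i\|^2\le4n^2/m=1/25$. By Markov's inequality, with probability at least $9/10$ we have $\|\boldsymbol\Pi_n\hat\cc_i\|^2\le1/2$ for every $i$.

\emph{The residual.} The output lies in $Z_n+\operatorname{span}\{\cc,\dots,\M^{n-1}\cc\}$. Hence
\[
(\f I-\boldsymbol\Pi_n)(\cc-\M\hat\uu)=\pi(\M)(\f I-\boldsymbol\Pi_n)\cc
\]
for some polynomial $\pi$ of degree at most $n$ with $\pi(0)=1$. On the event above, \eqref{eq:poly} gives
\[
\|\M\hat\uu-\cc\|^2\ge\sum_i\pi(\lambda_i)^2\,\frac{\gamma_i^2}{4n}\bigl(1-\|\boldsymbol\Pi_n\hat\cc_i\|^2\bigr)\ge\frac1{8n^2}.\qedhere
\]
\end{proof}

\end{document}
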